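\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,bbm,mathrsfs}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\one}{\mathbbm{1}}

\title{A short proof of posterior consistency for Bayesian\\ ROC surface estimation under verification bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Receiver Operating Characteristic (ROC) surface describes how well a diagnostic marker separates three ordered classes. Under trinormality it depends on four parameters. Zhu and Ghosal showed that their posterior distribution given the ranks is consistent, even when only some subjects have their class verified. In this paper we give a short proof of that theorem. Ranking each subject against the verified members of the middle class reveals the subject's latent normal score. The parameters are then weighted means and standard deviations of these scores, and martingale convergence finishes the proof. No identifiability argument for mixtures is needed, and the verification probability need not be monotone. As separate complements, we show that the usual improper prior eventually gives a proper posterior, and that consistency persists when the verification probability is left out of the likelihood.

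\noindent
\textbf{Key words}: ROC surface; Rank likelihood; Placement value; Verification bias; Posterior consistency.
\end{abstract}

\section{Introduction}

A continuous marker and two cut-off points assign each subject to one of three ordered classes, such as healthy, mildly diseased and severely diseased. As the cut-off points move, the three probabilities of correct classification trace out the Receiver Operating Characteristic (ROC) surface (Scurfield, 1996). The trinormal model supposes that an unknown increasing transformation makes the marker normal in every class. Once the middle class is standardized, the surface is an explicit function of two means and two standard deviations (Xiong et al., 2006). In practice the true class is often confirmed only for some subjects, chosen according to the marker. This causes verification bias.

Gu and Ghosal (2009) used a rank likelihood for Bayesian estimation of the binormal ROC curve, and Gu et al.\ (2014) allowed for verification bias. Zhu and Ghosal (2018) extended the method to the ROC surface. Their main result, Theorem 2.3, states that the posterior distribution given the ranks and the observed labels is strongly consistent at almost every parameter value.

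Their proof is the only one we know. Following Doob (1949), it reduces the problem to expressing the parameter as a measurable function of the infinite data sequence. To obtain this function, they write the law of the verified scores as a mixture of three tilted normal laws. They recover the probability integral transforms under this mixture from a moment identity for ranks and a subsequence argument. They then argue by linear independence that the resulting family is identifiable. The last step, from identifiability to a measurable inverse, rests in general on the Lusin--Souslin theorem (see Miller, 2018). Related consistency theorems for rank likelihoods in copula models are due to Murray et al.\ (2013), Feldman and Kowal (2022) and Feldman and Gu (2026).

In this paper we keep Doob's reduction and replace all the remaining steps by two explicit formulas. The mixture arises only because subjects are ranked within the pooled verified sample, whose law depends on the unknown parameter. The latent scores of the verified members of the \emph{middle} class have a law that is free of the parameter. Ranking against these members therefore returns the latent scores themselves, as ordinary ranks do in a Gaussian copula model. It remains only to take weighted moments.

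Both devices are classical tools of estimation. Ranks relative to a reference class are the placements of Orban and Wolfe (1982). They were used for ROC curves by Pepe and Cai (2004) and for ROC surfaces by In\'acio de Carvalho et al.\ (2018). The weights are those of Horvitz and Thompson (1952), applied to verification bias by Alonzo and Pepe (2005) and To Duc et al.\ (2016). Our contribution is to observe that together they prove the theorem.

Section 2 sets out the model and states the theorem. Section 3 contains two complements, on the improper prior and on the Gibbs sampler of Zhu and Ghosal (2018), neither of which is used in proving the theorem. All proofs are in the Appendix, and Section 4.1 is the entire proof of the theorem.

\section{Methodology}

\subsection{Notation}

Subject $i$ has a measurement $S_i$ and a true class $D_i\in\{0,1,2\}$. The observed label is $L_i=D_i$ if the class is verified, and $L_i=3$ otherwise. The latent score is $Q_i=H(S_i)$, where $H$ is unknown and strictly increasing. We write $\bm R_N=(R_{N1},\dots,R_{NN})$ for the ranks of $S_1,\dots,S_N$, and $\bm L_N=(L_1,\dots,L_N)$. Since $\bm R_N$ is also the rank vector of $Q_1,\dots,Q_N$, the function $H$ plays no further part. The standard normal density and distribution function are $\phi$ and $\Phi$.

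\subsection{Model}

The parameter of interest is
\[
\theta=(\mu_1,\sigma_1,\mu_2,\sigma_2)\in\Theta=(-\infty,0)\times(0,\infty)^3.
\]
The prevalences $\lambda=(\lambda_0,\lambda_1,\lambda_2)$ are positive and sum to one. Put $\psi=(\theta,\lambda)$, and let $f_0,f_1,f_2$ be the densities of $\N(\mu_1,\sigma_1^2)$, $\N(0,1)$ and $\N(\mu_2,\sigma_2^2)$. Under $\P_\psi$ the triples $(Q_i,D_i,L_i)$, $i\ge1$, are i.i.d., with
\begin{gather}
\P_\psi(D_i=d)=\lambda_d,\qquad Q_i\mid\{D_i=d\}\sim f_d,\label{eq:normal}\\
\P_\psi(L_i\ne3\mid Q_i,D_i)=g(Q_i),\label{eq:vb}
\end{gather}
for a given measurable function $g:\mathbb R\to(0,1]$. Thus
\begin{equation}\label{eq:joint}
\P_\psi(Q_i\in dt,\ L_i=d)=\lambda_d\,g(t)f_d(t)\,dt,\qquad d=0,1,2.
\end{equation}
The choice $g\equiv1$ is the case without verification bias.

\subsection{Prior distribution}

Let $\nu$ be Lebesgue measure on $\Theta$. The prior is $\Pi(d\psi)=\pi(\theta)\,\nu(d\theta)\,\rho(d\lambda)$, where the density $\pi$ may be improper and $\rho$ is any probability distribution. For instance, $\rho$ is a point mass if the prevalences are held fixed, and may be a Dirichlet distribution if they are estimated.

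\subsection{Lemma}

The theorem needs only the following fact about the model.

\begin{lemma}\label{lem:recover}
Under \eqref{eq:normal} and \eqref{eq:vb}, there is a measurable function $\hat\theta$ of the sequence $(\bm R_N,\bm L_N)_{N\ge1}$ such that $\P_\psi(\hat\theta=\theta)=1$ for every $\psi$.
\end{lemma}

\subsection{Likelihood and posterior distribution}

For observed ranks $\bm r$ and labels $\bm l$, the likelihood is $\ell_N(\psi)=\P_\psi(\bm R_N=\bm r,\bm L_N=\bm l)$, and the posterior distribution is
\begin{equation}\label{eq:post}
\Pi(\theta\in B\mid\bm R_N,\bm L_N)=\frac{\int\one(\theta\in B)\,\ell_N(\psi)\,\Pi(d\psi)}{\int\ell_N(\psi)\,\Pi(d\psi)}.
\end{equation}
Data that are possible under one $\psi$ are possible under all, so the denominator is almost surely positive. The posterior is \emph{proper} if the denominator is finite. Once proper it stays proper, because $\ell_{N+1}\le\ell_N$.

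\subsection{Consistency of the posterior distribution}

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:normal} and \eqref{eq:vb} hold and that $\pi>0$ a.e.\ $[\nu]$. For $\nu\times\rho$-almost every $\psi^*=(\theta^*,\lambda^*)$, the following holds $\P_{\psi^*}$-almost surely: if the posterior is proper for some sample size, then
\[
\lim_{N\to\infty}\Pi(\theta\in\mathscr U_0\mid\bm R_N,\bm L_N)=1\quad\text{for every neighborhood $\mathscr U_0$ of $\theta^*$.}
\]
\end{theorem}

\begin{remark}
This contains Theorem 2.3 of Zhu and Ghosal (2018), in which $g$ is also required to be increasing and smaller than one. Their proof holds $\lambda$ fixed, which is the case where $\rho$ is a point mass. The clause on propriety says only that the posterior exists. It is automatic for a proper prior, and Lemma \ref{lem:proper} verifies it for their improper prior.
\end{remark}

\section{Complements}

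Zhu and Ghosal (2018) compute with the improper density $\pi(\theta)=\sigma_1^{-1}\sigma_2^{-1}$ and with a Gibbs sampler in which $g$ does not appear. That sampler is based on the likelihood
\[
\bar\ell_N(\psi)=\P_\psi(\bm R_N=\bm r,\ D_i=l_i\text{ for all $i\le N$ with }l_i\ne3).
\]
Let $\bar\Pi(\cdot\mid\bm R_N,\bm L_N)$ be defined by \eqref{eq:post} with $\bar\ell_N$ in place of $\ell_N$. Note that $\ell_N\le\bar\ell_N$ and $0<\bar\ell_{N+1}\le\bar\ell_N$.

\begin{lemma}\label{lem:proper}
Let $\pi(\theta)=\sigma_1^{-1}\sigma_2^{-1}$. For every $\psi^*$, $\P_{\psi^*}$-almost surely, both posteriors are proper for all large $N$.
\end{lemma}

The two posteriors are not distinguished in Zhu and Ghosal (2018). They agree when $g$ is constant, but not in general, because verification depends on the score and only the rank is retained. For example, if $g=\Phi$ and $L_1=0$, then
\[
\ell_1(\psi)=\lambda_0\,\Phi\Big(\mu_1\big/\sqrt{1+\sigma_1^2}\Big),\qquad \bar\ell_1(\psi)=\lambda_0.
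\]
Doob's argument, in their paper as in ours, concerns the true conditional distribution \eqref{eq:post}. The next result shows that the conclusion also holds for $\bar\Pi$, which requires no knowledge of $g$. Its proof uses the testing method of Schwartz (1965).

\begin{theorem}\label{thm:free}
Under the assumptions of Theorem \ref{thm:main}, its conclusion holds with $\bar\Pi$ in place of $\Pi$, for every $\theta^*\in\Theta$ and every vector of positive prevalences $\lambda^*$ in the support of $\rho$.
\end{theorem}

\section{Appendix}

\subsection{Proof of the consistency theorem}

We use the strong law of large numbers and L\'evy's zero--one law. The latter states that, for increasing $\sigma$-fields $\mathscr F_N$ on a probability space, $\P(C\mid\mathscr F_N)\to\one_C$ almost surely for every $C\in\sigma(\bigcup_N\mathscr F_N)$ (Kallenberg, 2002, Theorem 7.23).

\begin{proof}[Proof of Lemma \ref{lem:recover}]
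By \eqref{eq:joint}, the distribution function of $Q_j$ given $L_j=1$ is
\[
G(t)=\int_{-\infty}^t g(s)\phi(s)\,ds\Big/\int_{-\infty}^{\infty}g(s)\phi(s)\,ds.
\]
It is continuous, strictly increasing and free of $\psi$. Fix $i$ and condition on $Q_i$. The strong law, applied to the subjects $j\ne i$, gives
\begin{equation}\label{eq:score}
Q_i=G^{-1}\left(\lim_{N\to\infty}\frac{\#\{j\le N:L_j=1,\ R_{Nj}<R_{Ni}\}}{\#\{j\le N:L_j=1\}}\right)\quad\text{a.s.}
\end{equation}
For $d,k\in\{0,1,2\}$, equation \eqref{eq:joint} and the strong law also give
\begin{equation}\label{eq:moment}
M_{dk}:=\lim_{N\to\infty}\frac1N\sum_{i=1}^N\frac{\one(L_i=d)\,Q_i^k}{g(Q_i)}=\lambda_d\int t^kf_d(t)\,dt\quad\text{a.s.},
\end{equation}
since the summands have absolute mean $\lambda_d\int|t|^kf_d(t)\,dt<\infty$. Hence, almost surely,
\[
\mu_1=\frac{M_{01}}{M_{00}},\qquad\sigma_1^2=\frac{M_{02}}{M_{00}}-\mu_1^2,\qquad
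\mu_2=\frac{M_{21}}{M_{20}},\qquad\sigma_2^2=\frac{M_{22}}{M_{20}}-\mu_2^2.
\]
Define $\hat\theta$ by these formulas, with \eqref{eq:score} substituted into \eqref{eq:moment}, and give it a fixed value wherever an operation is undefined. It is built from the ranks and labels by sequential limits and fixed Borel maps, so it is measurable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
This is the argument of Doob (1949). Let $\mathbb P(d\psi,d\omega)=\Pi(d\psi)\P_\psi(d\omega)$ be the joint measure of the parameter and the sample. The $\sigma$-fields $\mathscr F_N=\sigma(\bm R_N,\bm L_N)$ increase, and $\theta=\hat\theta$ a.e.\ $[\mathbb P]$ by Lemma \ref{lem:recover}. If $\Pi$ is a probability measure, L\'evy's law therefore gives, almost surely,
\begin{equation}\label{eq:levy}
\Pi(\theta\in B\mid\bm R_N,\bm L_N)=\mathbb P(\hat\theta\in B\mid\mathscr F_N)\longrightarrow\one(\hat\theta\in B)=\one(\theta\in B)
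\end{equation}
for all of the countably many open boxes $B\subset\Theta$ with rational corners.

If $\Pi$ is improper, the event that the posterior is ever proper is a countable union of events $A=\{\bm R_n=\bm r,\bm L_n=\bm l\}$ with $\mathbb P(A)<\infty$. On each such $A$ of positive measure, \eqref{eq:levy} holds for $N\ge n$ with the probability measure $\mathbb P(\cdot\mid A)$ in place of $\mathbb P$.

In either case, Fubini's theorem shows that for $\Pi$-almost every $\psi^*$ the limits in \eqref{eq:levy} equal $\one(\theta^*\in B)$, $\P_{\psi^*}$-almost surely on the event that the posterior is ever proper. Since $\pi>0$ a.e., $\Pi$ and $\nu\times\rho$ have the same null sets. Finally, every neighborhood of $\theta^*$ contains one of the boxes $B$ with $\theta^*\in B$.
\end{proof}

\subsection{Proofs of the complements}

\begin{proof}[Proof of Lemma \ref{lem:proper}]
For $x<y<z$ and independent standard normal $Z,Z'$,
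\begin{equation}\label{eq:gap}
\int_0^\infty\!\!\int_{\mathbb R}\P(x<\mu+\sigma Z<y<\mu+\sigma Z'<z)\,d\mu\,\frac{d\sigma}{\sigma}\le z-x.
\end{equation}
Indeed, for fixed $Z<Z'$, the event confines $\mu$ to an interval of length $\sigma(Z'-Z)$ and forces $\sigma<(z-x)/(Z'-Z)$.

Call seven subjects \emph{interlaced} if three have label $1$ and each of the two gaps between these three contains one subject with label $0$ and one with label $2$. Disjoint blocks of seven subjects are interlaced independently, with the same positive probability. So almost surely the data contain an interlaced block for all large $N$.

For such data, bound $\bar\ell_N$ by keeping only the constraints on that block. Condition on its classes and on its three middle-class scores, which are independent standard normal variables $X_1,X_2,X_3$. Applying \eqref{eq:gap} to $(\mu_1,\sigma_1)$ and to $(\mu_2,\sigma_2)$ gives
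\[
\int\ell_N\,d\Pi\le\int\bar\ell_N\,d\Pi\le\E(X_3-X_1)^2=2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
We use the inequality of Hoeffding (1963): a sum of at most $N$ independent variables with values in $[0,K]$ differs from its mean by more than $N\delta$ with probability at most $2e^{-2N\delta^2/K^2}$.

By countability, it suffices to fix one neighborhood $\mathscr U_0$ and one event $A=\{\bm R_n=\bm r,\bm L_n=\bm l\}$ whose likelihood $\bar\ell_n$ is $\Pi$-integrable, and to prove convergence almost surely on $A$.

\emph{Step 1: separation.} Let $F_\psi$ be the distribution function of $Q_1$ under $\P_\psi$. For $d\in\{0,1,2\}$ and $u\in\{1/3,2/3,1\}$, put
\[
m_{du}(\psi)=\P_\psi(F_\psi(Q_1)\le u,\ D_1=d).
\]
For $u=1/3$ and $u=2/3$, the numbers $z_{du}=\Phi^{-1}(m_{du}/m_{d1})$ satisfy
\[
F_\psi^{-1}(u)=z_{1u}=\mu_1+\sigma_1z_{0u}=\mu_2+\sigma_2z_{2u}.
\]
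Since $z_{d,1/3}<z_{d,2/3}$, solving these linear equations gives $\theta$ as a continuous function of the $m_{du}$. Hence there is $\delta>0$ such that
\begin{equation}\label{eq:sep}
\theta\notin\mathscr U_0\quad\Longrightarrow\quad\max_{d,u}|m_{du}(\psi)-m_{du}(\psi^*)|>6\delta.
\end{equation}

\emph{Step 2: an auxiliary model.} Put $\gamma=g\circ F_{\psi^*}^{-1}$. By truncating $1/\gamma$ and approximating in $L^1$, choose $K\ge1$ and a continuous $w:[0,1]\to[0,K]$ with $\int_0^1|w\gamma-1|<\delta$. Let $\kappa=\delta^2/K^2$, and choose a continuous $\eta:[0,1]\to(0,1)$ with
\begin{equation}\label{eq:eta}
\int_0^1|w\eta-1|<\delta,\qquad
\int_0^1\Big\{\gamma\log\frac\gamma\eta+(1-\gamma)\log\frac{1-\gamma}{1-\eta}\Big\}<\frac\kappa2.
\end{equation}
To find $\eta$, first clip $\gamma$ to $[\epsilon,1-\epsilon]$. The second integrand is then at most $-\log(1-\epsilon)$, so both inequalities hold for small $\epsilon$. They survive a close enough $L^1$ approximation by a continuous function with values in $[\epsilon,1-\epsilon]$.

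For each $N$, let $\bar\P_\psi$ be the law under which the pairs $(Q_i,D_i)$, $i\le N$, are i.i.d.\ as in \eqref{eq:normal} and, given these pairs, the subjects are verified independently with probabilities $\eta(R_{Ni}/N)$. The likelihood of $(\bm R_N,\bm L_N)$ is then $\bar\ell_N(\psi)$ times a positive factor free of $\psi$. Thus $\bar\Pi$ is the exact posterior in this model.

\emph{Step 3: a test.} Define
\[
T_{du}=\frac1N\sum_{i=1}^Nw(R_{Ni}/N)\,\one(R_{Ni}\le uN,\ L_i=d),\qquad
C_N=\Big\{\max_{d,u}|T_{du}-m_{du}(\psi^*)|\le\delta\Big\}.
\]
Under $\P_{\psi^*}$ the variables $U_i=F_{\psi^*}(Q_i)$ are uniform, and the Glivenko--Cantelli theorem gives
\begin{equation}\label{eq:gc}
\max_{i\le N}|R_{Ni}/N-U_i|\to0\quad\text{a.s.}
\end{equation}
By the strong law, $T_{du}\to\E_{\psi^*}[w(U_1)\gamma(U_1)\one(U_1\le u,D_1=d)]$. This limit differs from $m_{du}(\psi^*)$ by less than $\delta$. So $\P_{\psi^*}$-almost surely $C_N$ occurs for all large $N$.

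Now let $\theta\notin\mathscr U_0$, and take $(d,u)$ attaining the maximum in \eqref{eq:sep}. Work under $\bar\P_\psi$, conditionally on the first $n$ pairs $(Q_i,D_i)$. Put $I=\{i\le N:R_{Ni}\le uN\}$ and $I'=\{i\le N:F_\psi(Q_i)\le u\}$. By Hoeffding's inequality, each of the following fails with probability at most $2e^{-2\kappa N}$ (for the first, condition on all $N$ pairs):
\begin{gather*}
\Big|T_{du}-\frac1N\sum_{i\in I}(w\eta)(R_{Ni}/N)\,\one(D_i=d)\Big|\le\delta,\\
\Big|\frac{\#I'}N-u\Big|\le\delta+\frac nN,\qquad
\Big|\frac1N\sum_{i\in I'}\one(D_i=d)-m_{du}(\psi)\Big|\le\delta+\frac nN.
\end{gather*}
Suppose that all three hold. Replacing $w\eta$ by $1$ in the first changes the average by at most $N^{-1}\sum_{k\le N}|(w\eta)(k/N)-1|$, which is less than $\delta$ for large $N$ by \eqref{eq:eta}. The sets $I$ and $I'$ are nested, so replacing $I$ by $I'$ then changes it by at most $\delta+(n+1)/N$. Hence $|T_{du}-m_{du}(\psi)|\le4\delta+(2n+1)/N\le5\delta$ for large $N$, and $C_N$ fails by \eqref{eq:sep}.

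The event $A$ is contained in the event that defines $\bar\ell_n$, and the latter depends only on the first $n$ pairs. Therefore, for all $N$ beyond a threshold free of $\psi$,
\begin{equation}\label{eq:test}
\bar\P_\psi(A\cap C_N)\le6e^{-2\kappa N}\,\bar\ell_n(\psi)\qquad\text{whenever }\theta\notin\mathscr U_0.
\end{equation}

\emph{Step 4: change of measure.} Let $V_i=\one(L_i\ne3)$, and write $f_d^*$ for $f_d$ at $\theta^*$. The log likelihood ratio of $\P_{\psi^*}$ to $\bar\P_\psi$ for $(Q_i,D_i,V_i)_{i\le N}$ is
\[
\sum_{i=1}^N\log\frac{\lambda^*_{D_i}f^*_{D_i}(Q_i)}{\lambda_{D_i}f_{D_i}(Q_i)}
+\sum_{i=1}^N\Big\{V_i\log\frac{\gamma(U_i)}{\eta(R_{Ni}/N)}+(1-V_i)\log\frac{1-\gamma(U_i)}{1-\eta(R_{Ni}/N)}\Big\}.
\]
Each term of the first sum is a quadratic in $Q_i$ whose coefficients tend to zero as $\psi\to\psi^*$. For $\psi$ in a small neighborhood $\mathscr B$ of $\psi^*$, it is therefore at most $c(1+Q_i^2)$, where $c\,\E_{\psi^*}(1+Q_1^2)<\kappa/2$. The second sum, divided by $N$, converges $\P_{\psi^*}$-almost surely to the second integral in \eqref{eq:eta}. This follows from \eqref{eq:gc}, the uniform continuity of $\log\eta$ and $\log(1-\eta)$, and the strong law. Let $J_N$ be the event that the log likelihood ratio is at most $\kappa N$ for all $\psi\in\mathscr B$. Then $\P_{\psi^*}$-almost surely $J_N$ occurs for all large $N$.

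Put $Y_N=\one_{A\cap C_N}\,\bar\Pi(\theta\notin\mathscr U_0\mid\bm R_N,\bm L_N)$. The definition of $J_N$, Bayes' formula in the auxiliary model and \eqref{eq:test} give, for large $N$,
\begin{align*}
\Pi(\mathscr B)\,\E_{\psi^*}(Y_N\one_{J_N})
&\le e^{\kappa N}\int\bar\E_\psi(Y_N)\,\Pi(d\psi)\\
&=e^{\kappa N}\int_{\theta\notin\mathscr U_0}\bar\P_\psi(A\cap C_N)\,\Pi(d\psi)
\le6e^{-\kappa N}\int\bar\ell_n\,d\Pi.
\end{align*}
The assumptions on $\pi$ and $\lambda^*$ give $\Pi(\mathscr B)>0$, so $\sum_NY_N\one_{J_N}<\infty$ almost surely. Since $C_N\cap J_N$ occurs for all large $N$, we conclude that $\bar\Pi(\theta\notin\mathscr U_0\mid\bm R_N,\bm L_N)\to0$ almost surely on $A$.
\end{proof}

\end{document}
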